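\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\dir}{\mathrm{dir}}
\newcommand{\dep}{\mathrm{dep}}
\newcommand{\claim}[1]{\par\medskip\noindent\textbf{Claim #1}~}
\newcommand{\claimend}[1]{\hfill Q.E.D.(Claim #1)\par\medskip}

\begin{document}
\title{The Price of Depth-First Search against Independent Distributions on a Uniform AND-OR Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suzuki (\textit{Inform. Process. Lett.}, 2018) proved that a hardest independent distribution (ID) on a uniform AND-OR tree admits an optimal algorithm that is depth-first. He also gave an ID on a tree of height 3 that admits none. We ask how much depth-first search can lose on a uniform tree, where probes have unit cost and no error is allowed. For the uniform binary tree with $n$ leaves, we show that the largest ratio, over all IDs, of the best depth-first cost to the optimal cost is
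\[
\Theta\bigl((\sqrt n/\log n)^{\alpha}\bigr),\qquad \alpha=2\log_2\frac{1+\sqrt5}{2}-1=0.388\ldots
\]
We also show that Suzuki's theorem fails for nearly hardest IDs: on the binary tree, among IDs with the critical root probability, there is one whose depth-first cost is $1-o(1)$ times the maximum and whose optimal cost is polynomially smaller. For uniform $k$-ary trees with $k$ fixed, we determine the exponent of the largest ratio, both for depth-first algorithms and for directional (fixed-order) algorithms.

\vspace{\baselineskip}

MSC[2020] 68T20; 68W40
\end{abstract}

\section{Introduction}

In a \emph{uniform $k$-ary AND-OR tree} of height $h$, every internal node has $k\geq2$ children, all the $n=k^h$ leaves have depth $h$, and the layers are labeled AND and OR in turn. Under an \emph{independent distribution} (ID), the leaves take their truth values independently, each with its own probability. When these probabilities coincide, the distribution is called an IID.

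An algorithm probes leaves one at a time and must return the value of the root correctly on every assignment. It does not probe below a node whose value is already determined. Its cost is the expected number of probes.

\begin{defi}
An algorithm is \emph{depth-first} if, after probing a leaf below a node $v$, it stays below $v$ until $v$ is determined. It is \emph{directional} if it goes through the leaves in a fixed linear order, skipping exactly those that lie below a determined node. A directional algorithm need not be depth-first.
\end{defi}

\begin{defi}
For an ID $d$, let $\opt(d)$, $\dir(d)$ and $\dep(d)$ be the least cost against $d$ of an arbitrary, a directional and a depth-first algorithm, respectively. The \emph{price of depth-first search} on a tree is the maximum of $\dep(d)/\opt(d)$ over all IDs $d$.
\end{defi}

Pearl \cite{Pe80,Pe82} analyzed depth-first search against IIDs, and Tarsi \cite{Ta83} proved that it is optimal against them. Following Liu and Tanaka \cite{LT07}, Suzuki and Niida \cite{SN15} and Peng et al.\ \cite{PPNTY17} showed that IIDs are the hardest IDs for depth-first algorithms. Suzuki \cite{Su18} extended this to arbitrary algorithms. Thus nothing is lost by searching depth-first at the equilibrium, that is, against a hardest ID.

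Less is known away from the equilibrium. Depth-first search is optimal against every ID on trees of height 2 \cite{BU00,GHJM06,SSU18}. On the binary tree of height 3, Suzuki \cite{Su18} beat it by a factor approaching $63/62$. Greiner et al.\ \cite{GHJM06} obtained a factor $n^{1-o(1)}$, and a polynomial factor for directional algorithms, by designing the tree together with the distribution. A factor $n^{1-o(1)}$ is impossible on the uniform binary tree, where every algorithm pays $\Omega(\sqrt n)$ and the best depth-first algorithm pays $O(n^{0.695})$. To our knowledge, the growth of the price on this tree has not been studied. In view of Suzuki's theorem, one might expect that an ID which is nearly hardest for depth-first search is hard for every algorithm.

In this paper we show that this expectation is false, and we determine the price on the uniform binary tree up to a constant factor.

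Section 2 fixes notation and collects the basic facts.

Section 3 contains three examples. In the first, a directional algorithm has cost $O(\sqrt n)$, although the depth-first cost is within a polylogarithmic factor of its maximum. In the second, the depth-first cost is $1-o(1)$ times the equilibrium value for the given root probability, although the optimal cost is polynomially smaller. The third is nearly hardest for all directional algorithms, and again has optimal cost $O(\sqrt n)$.

Section 4 proves the main theorem (Theorem~\ref{theo:main}): on the binary tree, the price is $\Theta((\sqrt n/\log n)^{0.388\ldots})$. In particular, the logarithmic loss in the first example is unavoidable. The key is an upper bound on $\dep(d)$ in terms of $\opt(d)$ that holds for every ID. We split the cost of a certain randomized depth-first algorithm over the paths of the tree. Paths that meet a large total bias contribute little. The other paths have large influence on the root, and we charge them to $\opt(d)$ by an inequality of O'Donnell and Servedio \cite{OS07}. For $k\geq3$, and for the ratio $\dir/\opt$, we obtain the exact exponent but not the lower-order factor (Corollary~\ref{coro:multi}).

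\section{Preliminaries}

\subsection{Notation}

By negating every other layer, we regard the tree as a NAND tree: a node has value 0 if and only if all its children have value 1. We write $p(v)$ for the probability that a node $v$ has value \emph{one}, and $\dep(v)$, $\dir(v)$, $\opt(v)$ for the costs on the subtree with root $v$. The arity $k$ is fixed, and all constants may depend on it.

Leaf probabilities 0 and 1 are allowed. Each of the three costs is a minimum of finitely many polynomials in the leaf probabilities, so excluding 0 and 1 would not change the supremum of any ratio.

Put
\[
g(x)=1-x^k,\qquad S(x)=1+x+\dots+x^{k-1}.
\]
The \emph{critical probability} $\xi$ is the fixed point of $g$ in $(0,1)$. Under the \emph{critical IID}, every node has probability $\xi$. Let
\[
R=S(\xi)=\frac{\xi}{1-\xi},\qquad \alpha=2\log_kR-1 .
\]
Clearly $R<k$. Bernoulli's inequality gives $g(x)>x$ at $x=\sqrt k/(1+\sqrt k)$, so $R>\sqrt k$. Hence $0<\alpha<1$. Note that $(R/\sqrt k)^h=n^{\alpha/2}$. For $k=2$ we have $R=\varphi:=(1+\sqrt5)/2$ and $\xi=1/\varphi=\varphi-1$.

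A \emph{certificate} for a node is a set of leaves whose values determine it. As is well known (cf.\ \cite{KM75}), a minimal certificate for value $b$ at a node of height $h$ has $N_b(h)$ leaves, where
\[
N_1(h)=N_0(h-1)=k^{\lfloor h/2\rfloor},\qquad N_0(h)=kN_1(h-1)=k^{\lceil h/2\rceil}.
\]

A \emph{selector} is a subtree with the following ID. Its leftmost leaf, the \emph{key}, is random. All other leaves have probability 0 or 1, chosen so that every sibling of a node on the leftmost path has value 1. Almost surely the root of the selector equals the key, or its negation, so this root can be given any probability. Once the key is known, the whole assignment is known almost surely, and a minimal certificate can be read without search. On events of probability zero, our algorithms finish in an arbitrary correct way.

\subsection{Previous results}

\begin{theo}\label{theo:prev}
Consider a uniform $k$-ary tree, and let $0<r<1$.

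(1) (Tarsi \cite{Ta83}) The IID $d$ with root probability $r$ satisfies $\opt(d)=\dep(d)$.

(2) (Suzuki and Niida \cite{SN15}; Peng et al.\ \cite{PPNTY17}) Among IDs with root probability $r$, every maximizer of $\dep$ is an IID.

(3) (Suzuki \cite{Su18}) Among IDs with root probability $r$, every maximizer of $\opt$ is an IID, and has an optimal algorithm that is depth-first.
\end{theo}

By independence, the depth-first cost satisfies the standard recursion (see \cite{GHJM06})
\begin{equation}\label{eq:rec}
\dep(v)=\min\sum_{i=1}^{k}p(u_1)\cdots p(u_{i-1})\,\dep(u_i),
\end{equation}
where the minimum is over the orderings $u_1,\dots,u_k$ of the children of $v$. So a best depth-first algorithm is obtained by fixing one ordering at each node, and this algorithm is directional. The critical IID has $\dep=R^h$. By Theorem~\ref{theo:prev}, $R^h$ is the maximum of both $\dep$ and $\opt$ among IDs with root probability $\xi$.

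We also use the following observation.

\begin{itemize}
\item[(*)] A directional algorithm probes a leaf if and only if the values of all earlier leaves, probed or not, determine none of its ancestors.
\end{itemize}

Indeed, revealing a skipped leaf changes neither the maximal determined nodes nor their values.

The next bounds are essentially known \cite{KM75,Pe80,PPNTY17}. We include a proof because we need a constant that is uniform in $d$. Like the recurrences of Saks and Wigderson \cite{SW86}, it assigns separate weights to the values 0 and 1.

\begin{lemm}\label{lemm:range}
There is a constant $C$ such that every ID $d$ on the tree of height $h$ satisfies
$k^{\lfloor h/2\rfloor}\leq\opt(d)\leq\dir(d)\leq\dep(d)\leq CR^h$.
\end{lemm}

\begin{proof}
Only the last inequality remains to be shown. Let $f(x)=c_0(1-x)+c_1x$ with $c_0,c_1\geq1$, and let $\ell(y)$ be the tangent line of the concave function $\sum_{i=1}^k y^{i/k}$ at $y=\xi^k$. Then $\ell(0),\ell(1)>0$. If $0\leq a_1\leq\dots\leq a_k\leq1$ and $y=a_1\cdots a_k$, then $a_1\cdots a_i\leq y^{i/k}$. Therefore
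\begin{align*}
\sum_i a_1\cdots a_{i-1}f(a_i)&=c_0(1-y)+c_1\sum_i a_1\cdots a_i\\
&\leq c_1\ell(1)\,y+(c_0+c_1\ell(0))(1-y).
\end{align*}
Choose $(c_0,c_1)$ to be a positive eigenvector of the map $(c_0,c_1)\mapsto(c_1\ell(1),c_0+c_1\ell(0))$, with eigenvalue $\Lambda$. The right-hand side is then $\Lambda f(1-y)$. Equality holds when every $a_i$ is $\xi$, so $\Lambda=R$. Induction with \eqref{eq:rec} gives $\dep(v)\leq R^jf(p(v))$ for every node $v$ of height $j$.
\end{proof}

\section{Specific examples}

The first example comes close to both ends of Lemma~\ref{lemm:range} at once. As in the examples of \cite{GHJM06,Su18}, depth-first search loses because it has to finish a subtree that has become unpromising. We combine this with the familiar amplification of probabilities by AND-OR layers \cite{Pe80,Va84}.

\begin{prop}\label{prop:gap}
For all large $h$, there is an ID $d$ on the uniform $k$-ary tree of height $h$ such that
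\[
\dir(d)\leq2k^{\lfloor h/2\rfloor}+1\qquad\mbox{and}\qquad\dep(d)=\Omega(R^hh^{-\alpha}).
\]
\end{prop}

\begin{proof}
Let $t$ be the least integer with $k^t\geq h\log_2k$. Put $j=h-2t$ and $\theta=1/(2k^2)$. For each node $G$ of depth $2t$, let its first child $X_G$ be a selector with $p(X_G)=\theta$, and give its other children the critical IID.

In any ordering of the children of $G$, the first critical child is reached with probability at least $\theta$. Hence $\dep(G)\geq\theta R^{j-1}$. The nodes $G$ are all alike, so by \eqref{eq:rec}, $\dep(d)$ is $\dep(G)$ times the depth-first cost of an IID on the tree of height $2t$. The latter is at least $k^t$. Since $R^2/k=k^\alpha$ and $k^t=O(h)$,
\[
\dep(d)\geq\theta k^tR^{h-2t-1}=\frac{\theta}{R}\,R^h(k^t)^{-\alpha}=\Omega(R^hh^{-\alpha}).
\]

For the upper bound, say that the nodes of depth $2(t-i)$ have \emph{level} $i$. A node $G$ of level 0 is \emph{good} if $X_G=0$. A node of level $i+1$ is good if it has a child all of whose children are good. Let $\varepsilon_i$ be the probability that a node of level $i$ is not good. Then $\varepsilon_0=\theta$ and $\varepsilon_{i+1}\leq(k\varepsilon_i)^k$. Thus $k^2\varepsilon_{i+1}\leq(k^2\varepsilon_i)^k$, and
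\[
k^2\varepsilon_i\leq2^{-k^i},\qquad\sum_ik\varepsilon_i\leq\frac12 .
\]

For each $G$, fix a set of $N_0(j-1)=N_1(j)$ leaves that, almost surely, is a certificate for $X_G$ whenever $X_G=0$. Our directional algorithm takes the leaves of these sets from left to right (the first phase), and then all the other leaves. The leaves of the first phase determine every good node to be 1.

Let $c_i$ be the cost of the first phase on a subtree of level $i$ by itself. At a node of level $i+1$, a child is entered only if each earlier child has a child that is not good. By (*) and independence,
\[
c_{i+1}\leq kc_i\sum_{s\geq0}(k\varepsilon_i)^s=\frac{kc_i}{1-k\varepsilon_i}.
\]
Hence $c_t\leq2k^tN_1(j)=2N_1(h)$. The second phase occurs only if the root is not good, and it contributes at most $k^h\varepsilon_t\leq1$.
\end{proof}

The second example shows that parts (2) and (3) of Theorem~\ref{theo:prev}, which have the same maximizer, do not have the same near-maximizers.

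\begin{prop}\label{prop:near}
Let $k=2$. There is $c>0$ such that, for all large $h$, some ID $d$ with root probability $\xi$ satisfies
\[
\dep(d)\geq(1-n^{-c})\varphi^h\qquad\mbox{and}\qquad\opt(d)\leq n^{-c}\varphi^h .
\]
\end{prop}

\begin{proof}
First consider a \emph{block}, by which we mean a tree of height 3 under the critical IID. Denote its nodes by $x_0,x_1,x_{00},\dots,x_{111}$, and call $x_{000}$ and $x_{100}$ \emph{marked}. Every depth-first algorithm has cost $\varphi^3$ on the block. It enters its second subtree with probability $\xi$, so it probes at most $1+\xi=\varphi$ marked leaves on average.

Modify the left-to-right algorithm as follows: if $x_{000}=1$, evaluate $x_1$ from left to right, and return to $x_0$ only if necessary. Call the result $A$. Given $x_{000}=1$, finishing $x_0$ costs $1+\xi^2\varphi=\varphi$, and $x_0=0$ with probability $\xi^3$. The original and the modified continuation therefore cost
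\[
\varphi+(1-\xi^3)\varphi^2\qquad\mbox{and}\qquad\varphi^2+\xi\varphi,
\]
and both numbers equal $\varphi^2+1$. So $A$ also has cost $\varphi^3$, but it probes $\varphi+\xi^4$ marked leaves on average. Note that
\begin{equation}\label{eq:drift}
\varphi<0.4\,\varphi^3<\varphi+\xi^4 .
\end{equation}

Now let $t=\lfloor h/6\rfloor$ and $j=h-3t$. Divide the top $3t$ layers into $t$ generations of blocks. For a node $u$ of depth $3t$, let $M(u)$ be the number of marked nodes on the path from the root to $u$, including $u$. If $M(u)\geq0.4t$, make $u$ a selector of probability $\xi$. Otherwise give it the critical IID. Every node of depth at most $3t$ then has probability $\xi$.

Take a best depth-first algorithm given by \eqref{eq:rec}, and let $\pi(u)$ be the probability that it evaluates $u$. This is a product of one factor from each generation. Hence $\sum_u\pi(u)=\varphi^{3t}$, and for $z>1$,
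\[
\sum_{M(u)\geq0.4t}\pi(u)\leq\sum_u\pi(u)z^{M(u)-0.4t}\leq\bigl(z^{-0.4}(\varphi^3+(z-1)\varphi)\bigr)^t .
\]
By \eqref{eq:drift}, the base is less than $\varphi^3$ for $z$ slightly above 1. Each node $u$ with $M(u)<0.4t$ has $\dep(u)=\varphi^j$, and the first assertion follows.

Next apply $A$ recursively to the blocks, replacing each probe by a complete evaluation of the corresponding node. Let $\pi'(u)$ be the probability that $u$ is evaluated. Again $\sum_u\pi'(u)=\varphi^{3t}$, and for $0<z<1$,
\[
\sum_{M(u)<0.4t}\pi'(u)\leq\bigl(z^{-0.4}(\varphi^3+(z-1)(\varphi+\xi^4))\bigr)^t .
\]
By \eqref{eq:drift}, the base is less than $\varphi^3$ for $z$ slightly below 1. These nodes cost $\varphi^j$ each. The selectors cost at most $1+N_0(j)=O(2^{j/2})$ each, and $j\geq h/2$. The second assertion follows.
\end{proof}

The ID of Proposition~\ref{prop:gap} is easy for a directional algorithm. In the third example, values are easy to guess but expensive to certify. A directional algorithm has no way to use a guess.

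\begin{prop}\label{prop:dir}
For all large $h$, there is an ID $d$ on the uniform $k$-ary tree of height $h$ such that
\[
\opt(d)=O(k^{h/2})\qquad\mbox{and}\qquad\dir(d)\geq R^he^{-O((\log h)^2)}.
\]
\end{prop}

\begin{proof}
Consider a node $v$ and a directional algorithm on its subtree. Let $Q(s)$ be the expected number of probes among the first $s$ leaves of the order. Let $P_b(s)$ be the probability that these $s$ leaves determine $v$ to be $b$. Define $\rho_b(v)\in[1,\infty]$ as the infimum of $Q(s)/P_b(s)$ over all orders and all $s$ with $P_b(s)>0$. If $0<p(v)<1$, put
\[
\lambda(v)=\min\{(1-p(v))\rho_0(v),\ p(v)\rho_1(v)\}.
\]
Then $0<\lambda(v)\leq\dir(v)$ and $\lambda(v)\leq\rho_b(v)$.

\claim{1}
Let $u$ run over the children of $v$.

(a) $\rho_0(v)\geq\max_u\rho_1(u)$.

(b) $\rho_1(v)\geq\min_u\rho_0(u)$.

(c) If $p(u)=x\in(0,1)$ and $\lambda(u)\geq c$ for all $u$, then $\lambda(v)\geq cS(x)$.

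\smallskip
Proof of Claim 1: Fix an order. Let $Q_u(s)$ and $P_{u,b}(s)$ be the corresponding quantities for the induced algorithm on the subtree of $u$, with $s$ still counting leaves below $v$. If the $s$th leaf is below $u$, then by (*) and independence,
\begin{equation}\label{eq:step}
Q(s)-Q(s-1)=\bigl(Q_u(s)-Q_u(s-1)\bigr)\prod_{u'\neq u}\bigl(1-P_{u',0}(s-1)\bigr).
\end{equation}
The product is at least $\prod_{u'\neq u}p(u')$. Hence $Q(s)\geq Q_u(s)\prod_{u'\neq u}P_{u',1}(s)$. Since $P_0=\prod_uP_{u,1}$, this gives (a).

Suppose that $y_u(s)\in[0,1]$ is nondecreasing, starts at 0, and changes only at leaves below $u$. Suppose also that $P_{u,0}\leq y_u$ and $Q_u\geq\rho y_u$ for all $u$. Then
\begin{equation}\label{eq:tele}
Q(s)\geq\rho\Bigl(1-\prod_u(1-y_u(s))\Bigr).
\end{equation}
To see this, sum \eqref{eq:step} and replace each $P_{u',0}$ by $y_{u'}$. For each $u$, the increments of $Q_u$ have nonnegative, nonincreasing coefficients. By summation by parts, replacing $Q_u$ by $\rho y_u$ does not increase the sum. The resulting sum telescopes.

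Since $P_1=1-\prod_u(1-P_{u,0})$, the choice $y_u=P_{u,0}$ gives (b). For (c), take
\[
y_u=\max\{P_{u,0},\ (1-x)P_{u,1}/x\},\qquad\rho=c/(1-x).
\]
Then \eqref{eq:tele} gives $Q\geq\rho P_1=cS(x)P_1/p(v)$. Moreover, let $\theta=\min_uP_{u,1}/x$, so that $P_0/x^k\leq\theta\leq1$. By \eqref{eq:tele} and concavity in $\theta$,
\[
Q\geq\rho\bigl(1-(1-(1-x)\theta)^k\bigr)\geq\rho\theta(1-x^k)\geq\frac{cS(x)P_0}{1-p(v)}.
\]
\claimend{1}

\claim{2}
Let $x_0=1-k^{-3h}$ and $g(x_{i+1})=x_i$. Then $x_{\lfloor h/4\rfloor}\to\xi$ as $h\to\infty$, and $\sum_i|x_i-\xi|=O(\log h)$.

\smallskip
Proof of Claim 2: In the coordinate $L(x)=\ln(x/(1-x))$, the derivative of $g$ has absolute value $k/S(x)$. This is always at least 1, and it is at least $k/R$ when $x\leq\xi$. One of $x$ and $g(x)$ is at most $\xi$, so $g\circ g$ expands distances in this coordinate by at least $k/R>1$. Therefore
\[
|x_i-\xi|\leq|L(x_i)-L(\xi)|\leq O(h)\,(R/k)^{\lfloor i/2\rfloor}.
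\]
Together with $|x_i-\xi|\leq1$, this proves the claim.
\claimend{2}

We define a tree $Y_h$ of height $h\geq1$, with an ID such that $p(Y_h)=1-k^{-3h}$. For $h$ up to a large constant, let $Y_h$ be a selector. For larger $h$, put $m=\lfloor h/4\rfloor$ and $j=h-m$. Each node of depth $m$ is an independent copy of
\[
W=\mathrm{NAND}(U,Y_{j-1},\dots,Y_{j-1}),\qquad U=\mathrm{NAND}(X,Y_{j-2},\dots,Y_{j-2}),
\]
where $X$ is a selector of height $j-2$. As $p(X)$ goes from 0 to 1, $p(W)$ goes continuously from $o(1)$ to $1-o(1)$. By Claim 2 we can choose $p(X)$ so that $p(W)=x_m$. The nodes of depth $i\leq m$ then have probability $x_i$, as required.

By (a) and (b), both $\rho_0(W)$ and $\rho_1(W)$ are at least $\min\{\lambda(Y_{j-1}),\lambda(Y_{j-2})\}$. Since $p(W)$ is close to $\xi$, $\lambda(W)$ is at least a constant times this minimum. By (c), Claim 2 and the Lipschitz continuity of $\ln S$,
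\[
\lambda(Y_h)\geq\lambda(W)\prod_{i=1}^mS(x_i)\geq h^{-O(1)}R^m\min\{\lambda(Y_{j-1}),\lambda(Y_{j-2})\}.
\]
As $j-1\leq3h/4$, the recursion has $O(\log h)$ stages. Hence $\dir(Y_h)\geq R^he^{-O((\log h)^2)}$.

It remains to show that $K_h:=\opt(Y_h)/N_1(h)\geq1$ is bounded. Put $K=\max\{K_{j-1},K_{j-2}\}$. If all the displayed copies of $Y_{j-1}$ and $Y_{j-2}$ have value 1, then $W=X$. Our algorithm reads the keys of the $k^m$ selectors $X$ and guesses that $W=X$ everywhere. If the guesses give value 1 at the root, it chooses a minimal set of nodes $W$ whose guessed values certify this, and checks each of them as follows.

For a guess $W=0$, it reads a certificate for $X=0$ and evaluates the $k-1$ copies of $Y_{j-1}$ optimally. For a guess $W=1$, it reads a certificate for $X=1$ and evaluates the $k-1$ copies of $Y_{j-2}$ optimally. These copies are independent of the keys, so checking a guess $b$ costs at most $KN_b(j)$ on average. All the checks together cost at most $KN_1(h)$.

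If the guessed value of the root is 0, or a check fails, the algorithm finishes arbitrarily. This requires that the root or one of the displayed copies has value 0. The probability of this is at most $k^{-3h}+2k^{m+1}k^{-3(j-2)}$, which is at most $k^{-h}$ for large $h$. Therefore
\[
K_h\leq K+\frac{k^m+1}{N_1(h)}=\max\{K_{j-1},K_{j-2}\}+O(k^{-h/4}).
\]
The error terms are summable, so $K_h$ is bounded.
\end{proof}

\section{Main theorem}

On the binary tree, Proposition~\ref{prop:gap} cannot be improved by more than a constant factor. This remains true even if we allow a polynomially larger optimal cost.

\begin{theo}\label{theo:main} (Main Theorem)
Consider the uniform binary AND-OR tree (or OR-AND tree) of height $h$ with $n=2^h$ leaves, and let $\alpha=2\log_2\varphi-1$.

(1) For every $\gamma>\varphi^2/2=1.309\ldots$, there is a constant $C$ such that, for all $h\geq1$ and all IDs $d$,
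\begin{equation}\label{eq:main}
\dep(d)\leq C\Bigl(\varphi^hh^{-\alpha}+\gamma^h\sqrt{\opt(d)}\Bigr).
\end{equation}

(2) For every fixed $\nu$ with $\sqrt2<\nu<4/\varphi^2=1.527\ldots$,
\[
\max\{\dep(d): d\mbox{ is an ID and }\opt(d)\leq\nu^h\}=\Theta(\varphi^hh^{-\alpha}).
\]

(3) The price of depth-first search is
\[
\max_{d:\,\mathrm{ID}}\frac{\dep(d)}{\opt(d)}=\Theta\Bigl(\Bigl(\frac{\sqrt n}{\log n}\Bigr)^{\alpha}\Bigr).
\]
The same holds with $\dir(d)$ in place of $\opt(d)$.
\end{theo}

\begin{proof}
(1) We may assume that $h$ is large and, by continuity, that all leaf probabilities lie in $(0,1)$.

We define a randomized depth-first algorithm $D$. Let $v$ be an internal node whose children have probabilities $a\leq b$, with ties broken in a fixed way. The algorithm evaluates the child of probability $a$ first with probability
\[
\theta=\begin{cases}1&\mbox{if }a<1/2,\\ (1+b-a)/2&\mbox{otherwise.}\end{cases}
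\]
The choices at different nodes are independent. Since $D$ is a mixture of depth-first algorithms, $\dep(d)$ is at most the cost of $D$.

For a child $u$ of $v$, let $q(u)$ be the probability that $D$ evaluates $u$, given that it evaluates $v$. For the two children this is $\theta+(1-\theta)b$ and $1-\theta+\theta a$. The probability $\pi(v)$ that $D$ evaluates $v$ is the product of $q$ along the path to $v$. Let $\kappa(v)$ be the cost of $D$ on the subtree of $v$, divided by $\varphi^{\mathrm{height}(v)}$. Put
\[
w(v)=\pi(v)\varphi^{-\mathrm{depth}(v)},\qquad\mu(v)=w(v)\kappa(v),\qquad\Delta(v)=(a-\xi)^2+(b-\xi)^2 .
\]
Then $\varphi^h\mu(v)$ is the expected number of probes below $v$ in a run on the whole tree. In particular, $\mu(v)$ is the sum of $\mu$ over the children of $v$.

\claim{1}
The sum of $w$ over the nodes of any one depth is at most 2, and $\sum_vw(v)\Delta(v)\leq6$, where $v$ runs over the internal nodes. Moreover, $\kappa(v)\leq2$ for all $v$.

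\smallskip
Proof of Claim 1: Let $f(x)=\varphi^2-\xi x$, so that $2\leq f\leq\varphi^2$ on $[0,1]$. Direct expansion gives, for all $a$ and $b$,
\[
\varphi f(1-ab)-f(a)-af(b)=\xi+\varphi ab-2a .
\]
Average this identity and its mirror image with weights $\theta$ and $1-\theta$, and use $2\theta-1\geq b-a$. With $u$ running over the children of $v$,
\begin{align*}
\varphi f(p(v))-\sum_uq(u)f(p(u))
&=\varphi(a-\xi)(b-\xi)+(2\theta-1)(b-a)\\
&\geq\Delta(v)-(2-\varphi)(a-\xi)(b-\xi)\ \geq\ \frac{\varphi}{2}\Delta(v).
\end{align*}
Multiplying by $w(v)/\varphi$, we get
\[
w(v)f(p(v))\geq\sum_uw(u)f(p(u))+\frac12w(v)\Delta(v).
\]
At the root, the left-hand side is at most $\varphi^2<3$. Summing over the nodes above a given depth yields the first two assertions. At the root, $\kappa$ is the sum of $w$ over the leaves, so it is at most 2. The same argument applies to every subtree.
\claimend{1}

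Define the \emph{bias} of a node, and its truncated version, by
\[
\beta(v)=\ln\frac1{\min\{p(v),1-p(v)\}},\qquad\tau(v)=\min\Bigl\{1,\frac{\beta(v)}h\Bigr\}.
\]
Let $j=\lceil2\log_2h\rceil+1$, and let $V$ be the set of nodes of height $j$.

\claim{2}
There is an absolute constant $C_1$ such that $\mu(v)\tau(v)\leq C_1h^{-\alpha}w(v)$ for every node $v$ of height at least $j$.

\smallskip
Proof of Claim 2: Let $M_i$ be the supremum of $\kappa(v)$, over all IDs and all nodes of height at least $2i$ with $1-p(v)\leq\exp(-2^i)$. By Claim 1, $M_0\leq2$.

Take such a node with $i\geq1$. Since $ab=1-p(v)$, we have $a\leq\exp(-2^{i-1})<1/2$. So $D$ begins with the child $u$ of probability $a$, and evaluates the other child with probability $a$. Each child of $u$ has value 0 with probability at most $p(u)=a$. Since $2/\varphi^2=2^{-\alpha}$,
\[
M_i\leq2^{-\alpha}M_{i-1}+2\exp(-2^{i-1}).
\]
The series $\sum_i2^{\alpha i}\exp(-2^{i-1})$ converges, so $M_i=O(2^{-\alpha i})$. If instead $p(v)\leq\exp(-2^i)$ and $v$ has height at least $2i+1$, then each child of $v$ has value 0 with probability at most $\exp(-2^i)$, and $\kappa(v)\leq2M_i$.

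Now let $v$ have height at least $j$, and put $t=\min\{\beta(v),h\}$. If $t\geq1$, the choice $i=\lfloor\log_2t\rfloor$ gives $\kappa(v)=O(t^{-\alpha})$. If $t<1$, the same bound follows from Claim 1. Since $\alpha<1$,
\[
\kappa(v)\tau(v)=O(t^{1-\alpha}/h)=O(h^{-\alpha}).
\]
\claimend{2}

For $u\in V$, let $I(u)$ be the product of $p$ over the siblings of the nodes on the path from the root to $u$. This is the probability that changing the value of $u$ changes the root. The next claim is the inequality of O'Donnell and Servedio \cite{OS07}, applied at height $j$. We repeat its proof for our setting.

\claim{3}
$\sum_{u\in V}I(u)e^{-\beta(u)}\leq\sqrt{\opt(d)}$.

\smallskip
Proof of Claim 3: We simulate an optimal algorithm, given access only to the values $x_u$ of the nodes $u\in V$. At its first probe below $u$, we read $x_u$ and sample the leaves below $u$ conditionally on this value. The simulation finds the value $F\in\{0,1\}$ of the root, and reads at most $\opt(d)$ values on average.

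Put $s_u=\sqrt{p(u)(1-p(u))}$ and $\chi_u=(x_u-p(u))/s_u$. Let $Z$ be the sum of $\chi_u$ over the nodes read. Given the history at any time, each unread $\chi_u$ has mean 0 and variance 1. Hence $\mathbb E[Z^2]\leq\opt(d)$. Since the final history determines $F$, we also have
\[
\mathbb E[FZ]=\sum_{u\in V}\mathbb E[F\chi_u]=(-1)^{h-j}\sum_{u\in V}I(u)s_u .
\]
The claim follows from the Cauchy--Schwarz inequality and $s_u\geq e^{-\beta(u)}$.
\claimend{3}

Choose $\varepsilon\in(0,1)$ with $e^{2\varepsilon}\varphi^2/2<\gamma$. Let $u$ and $u'$ be the two children of a node $v$, in either order. As $\Delta(v)\to0$, we have $\theta\to1/2$, $q(u)\to\varphi/2$ and $p(u')\to1/\varphi$. So there is $\eta>0$, depending only on $\varepsilon$, such that
\begin{equation}\label{eq:regular}
q(u)\leq e^{\varepsilon}\frac{\varphi^2}{2}\,p(u')\qquad\mbox{whenever }\Delta(v)<\eta .
\end{equation}
Call $v$ \emph{irregular} if its height exceeds $j$ and $\Delta(v)\geq\eta$. By Claim 1, the irregular nodes have total weight $w$ at most $6/\eta$. For them we use $p(u')\geq ab=1-p(v)$, which gives
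\begin{equation}\label{eq:irregular}
q(u)\leq1\leq e^{\beta(v)}p(u').
\end{equation}

For $u\in V$, let $\sigma(u)$ be the sum of $\beta$ over $u$ and its irregular ancestors. We divide $V$ into two parts.

First consider the nodes with $\sigma(u)\leq\varepsilon h$. Multiplying \eqref{eq:regular} and \eqref{eq:irregular} along the path to $u$, we get
\[
\pi(u)\leq\bigl(e^{\varepsilon}\varphi^2/2\bigr)^he^{\sigma(u)}\,I(u)e^{-\beta(u)}.
\]
Evaluating a node of $V$ costs at most $2\varphi^j=O(h^2)$ on average. By Claim 3, the expected number of probes below these nodes is at most
\begin{equation}\label{eq:small}
O(h^2)\bigl(e^{2\varepsilon}\varphi^2/2\bigr)^h\sqrt{\opt(d)}=O\bigl(\gamma^h\sqrt{\opt(d)}\bigr).
\end{equation}

Next consider the nodes with $\sigma(u)>\varepsilon h$. For such a node, the sum of $\tau$ over $u$ and its irregular ancestors is at least $\varepsilon$. By the additivity of $\mu$ and Claims 1 and 2,
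\begin{align}
\sum_{u\in V:\ \sigma(u)>\varepsilon h}\mu(u)
&\leq\frac1\varepsilon\Bigl(\sum_{u\in V}\mu(u)\tau(u)+\sum_{v:\ \mathrm{irregular}}\mu(v)\tau(v)\Bigr)\notag\\
&\leq\frac{C_1}{\varepsilon}\Bigl(2+\frac6\eta\Bigr)h^{-\alpha}.\label{eq:large}
\end{align}
The cost of $D$ is at most \eqref{eq:small} plus $\varphi^h$ times \eqref{eq:large}. This proves \eqref{eq:main}.

\medskip
(2) The lower bound is Proposition~\ref{prop:gap}. Since $\nu<4/\varphi^2$, we can choose $\gamma>\varphi^2/2$ with $\gamma\sqrt\nu<\varphi$. The upper bound then follows from \eqref{eq:main}.

\medskip
(3) Take $\gamma=4/3$ in \eqref{eq:main} and divide by $\opt(d)\geq2^{\lfloor h/2\rfloor}$. This gives
\[
\frac{\dep(d)}{\dir(d)}\leq\frac{\dep(d)}{\opt(d)}=O\Bigl((\varphi/\sqrt2)^hh^{-\alpha}+(2^{-1/4}\gamma)^h\Bigr).
\]
Since $2^{-1/4}\gamma<1.13<1.14<\varphi/\sqrt2$, the first term dominates. It equals $(\sqrt n/\log_2n)^\alpha$. Proposition~\ref{prop:gap} gives the matching lower bound on the maximum of $\dep(d)/\dir(d)$.
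\end{proof}

Some upper restriction on $\nu$ is necessary in (2). By Proposition~\ref{prop:near}, the conclusion is false for $\nu<\varphi$ sufficiently close to $\varphi$. We do not know whether $4/\varphi^2$ is the true threshold.

The following corollary covers multi-branching trees and directional algorithms.

\begin{coro}\label{coro:multi}
Fix $k\geq2$ and let $\alpha=2\log_kR-1$. On the uniform $k$-ary AND-OR tree (or OR-AND tree) with $n$ leaves, each of
\[
\max_{d:\,\mathrm{ID}}\frac{\dep(d)}{\opt(d)},\qquad
\max_{d:\,\mathrm{ID}}\frac{\dep(d)}{\dir(d)},\qquad
\max_{d:\,\mathrm{ID}}\frac{\dir(d)}{\opt(d)}
\]
is $O(n^{\alpha/2})$. The first two are $\Omega((\sqrt n/\log n)^\alpha)$, and the third is at least $n^{\alpha/2}e^{-O((\log\log n)^2)}$. In particular, all three equal $n^{\alpha/2+o(1)}$.
\end{coro}

\begin{proof}
The upper bound follows from Lemma~\ref{lemm:range} and $(R/\sqrt k)^h=n^{\alpha/2}$. The lower bounds follow from Propositions~\ref{prop:gap} and~\ref{prop:dir}.
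\end{proof}

\end{document}
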